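# Inference on welfare with more state variables than observations, under a factored law of motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove root-$N$ asymptotic normality for utility parameters, average welfare and counterfactual welfare in dynamic discrete choice models whose number $d$ of state variables may far exceed the number $N$ of i.i.d. observed transitions. Payoffs are bounded and known up to an identified finite-dimensional parameter. The shock law and discount factor are known. Each state variable with an unknown law of motion has a conditional density that is bounded above and below and has an accurate, short series expansion. The expansion's dictionary must satisfy an overlap condition. No sparsity or smoothness in the state is imposed on payoffs, value functions or choice probabilities. For discrete variables with boundedly many values and boundedly many known or detectable parents, the condition on the dimension is $\log d=o(N/\log N)$. The result covers models in which neither the transition density nor the weight in the usual debiased moment can be estimated consistently.

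## 1 Set-Up

### 1.1 Motivating examples

The target is a weighted average of welfare, before or after a change in payoffs:

$$\theta_0=\mathbb E\,w(x)V^*(x;\delta_0).\tag{1}$$

The state $x$ has $d$ coordinates and the weight $w$ is known. As in Rust (1987), an agent who takes action $a\in\{1,\dots,J\}$ receives $u(x,a;\delta_0)+\epsilon(a)$. The shocks are independent over time and of the state, and their law is known, as is the discount factor $\beta\in(0,1)$.

Write $Pg(x,a)=\mathbb E[g(x')|x,a]$, where $x'$ is the next state, and $G(v)=\mathbb E\max_a\{v(a)+\epsilon(a)\}$. The choice-specific values, the value function and the conditional choice probabilities (CCPs) solve

$$v=u+\beta PV,\qquad V(x)=G(v(x,\cdot)),\qquad p(\cdot|x)=\nabla G(v(x,\cdot)).\tag{2}$$

Starred objects solve (2) with a second payoff $u^*(x,a;\delta)$. If $u^*=u$, then (1) is the parameter of Chernozhukov, Newey and Semenova (2019), henceforth CNS. If $u^*$ adds a tax or subsidy, it is welfare after agents reoptimize. The data are i.i.d. transitions $z_i=(x_i,a_i,x_i')$, $i\le N$, generated under $u$. They need not be stationary.

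CNS ask for an asymptotically linear estimator when $d\ge N$. Under stationarity they propose the doubly robust moment

$$w(x)V(x)+\beta\lambda(x)\{V(x')-\mathbb E[V(x')|x]\},\qquad \lambda(x)=\sum_{t\ge0}\beta^t\,\mathbb E[w(x_{-t})|x],\tag{3}$$

where $x_{-t}$ is the state $t$ periods earlier. They assume an $o(N^{-1/4})$ rate for the CCPs, a consistent estimator of $\lambda$, and a product rate for $\lambda$ and the transition density. Related work also relies on convergence rates for functions of the entire state. See Semenova (2018), Adusumilli and Eckardt (2019), Kallus and Uehara (2022), van der Laan, Bibaut and Kallus (2025), and the revised version of CNS.

The functions $V$, $p$ and $\lambda$ are solutions of the model, and they need not inherit sparsity from its primitives. Consider a firm whose profit depends on conditions in $d$ markets, each of which responds to a few neighbors. The law of motion is sparse, yet all three functions can depend on every market. Theorem 4 shows that in such a model no estimator of $\lambda$ or of the transition density is uniformly consistent once $d>N$.

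This paper shows that root-$N$ inference is nevertheless possible, from conditions on the primitives. The size of each equation in the law of motion must be of smaller order than $\sqrt N$, up to logarithmic factors. When the equations are exactly specified, their number enters only through its logarithm.

Laws of motion of this kind are known in reinforcement learning as factored MDPs (Kearns and Koller, 1999; Hallak et al., 2015). The closest work is Lu et al. (2024), who use each sampled transition for many factors at once. These papers bound errors for finite state spaces and do not derive limit distributions. To our knowledge, no earlier result gives asymptotic normality with $d\gg N$ unknown transition equations and payoffs that depend arbitrarily on all coordinates.

### 1.2 Estimating the transition one coordinate at a time

Write $x'=(y_1,\dots,y_d)$ and $r_j=(x,a,y_1,\dots,y_{j-1})$. Every transition law is the product of the conditional laws of $y_j$ given $r_j$, which we call factors. In particular, the innovations need not be independent.

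Some factors may be known, and these may be deterministic. Let $\mathcal U$ index the others. All sums over $j$ run over $\mathcal U$. For $j\in\mathcal U$, let $f_j$ be the density of the factor with respect to a known probability measure, written $dy$. We approximate it by

$$f_j^\circ(y|r_j)=1+b_j(r_j)^\top\eta_j\,\phi_j(y).\tag{4}$$

Here $b_j$ is a known dictionary, $\eta_j$ is an unknown matrix, and the known vector $\phi_j$ satisfies $\int\phi_j\,dy=0$ and $\int\phi_j\phi_j^\top dy=I$. Under (4), $\mathbb E[\phi_j(y_j)|r_j]=\eta_j^\top b_j$.

Split the sample into $K=\lceil\log N/\log(1/\beta)\rceil$ folds $I_1,\dots,I_K$ of size $n$. Discarding fewer than $K$ observations, we may suppose $N=Kn$. In fold $k$, regress $\phi_j(y_j)$ on $b_j(r_j)$ by least squares and insert the coefficients in (4). If the regression is singular or the fitted density takes a negative value, use the density $1$. Multiplying the fitted and known factors gives a Markov kernel $\widehat P_k$.

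This kernel can be far from $P$ in total variation. However, Lemma 5 shows that $\widehat P_kg$ is close to $Pg$ for each *fixed* bounded $g$, with a bound that does not involve $d$. Its proof is an induction over coordinates in the manner of Bonami's (1970) hypercontractive inequality.

### 1.3 Cross-fitting the Bellman equation

Solving (2) with one estimated kernel would apply that kernel to functions computed from it. We avoid this by giving each date its own fold. For each $k$ and $\delta$, with fold indices taken modulo $K$, set $\widehat V_{k,K}=0$ and

$$\widehat v_{k,t}=u+\beta\widehat P_{k+t}\widehat V_{k,t+1},\qquad \widehat V_{k,t}=G(\widehat v_{k,t}),\qquad t=K-1,\dots,1.\tag{5}$$

The outputs $\widehat v_k=\widehat v_{k,1}$ and $\widehat V_k=\widehat V_{k,1}$ are independent of fold $k$. Define $\widehat v_k^*$ and $\widehat V_k^*$ in the same way from $u^*$. With $\ell(a,v)=\log\partial_aG(v)$, the estimators are

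$$\widehat\delta\in\arg\max_{\delta\in\mathcal D}\widehat L(\delta),\qquad \widehat L(\delta)=\frac1N\sum_k\sum_{i\in I_k}\ell(a_i,\widehat v_k(x_i,\cdot;\delta)),$$

$$\widehat\theta=\widehat\Theta(\widehat\delta),\qquad \widehat\Theta(\delta)=\frac1N\sum_k\sum_{i\in I_k}w(x_i)\widehat V_k^*(x_i;\delta).\tag{6}$$

As $k$ varies, every fold serves at every date. The splitting therefore has no first-order cost.

Fresh samples at each step of value iteration appear in Kearns and Singh (1999). Rotating folds is the cross-fitting of Chernozhukov et al. (2018), and Newey and Robins (2018) use separate folds for separate nuisance functions.

### 1.4 The correction term

Let $\Sigma_j=\mathbb E\,b_jb_j^\top$ and $e_j=\phi_j(y_j)-\eta_j^\top b_j(r_j)$. For a bounded function $g$ of $x'$, define

$$g_j=\mathbb E[g(x')|x,a,y_1,\dots,y_j],\qquad h_j[g]=\int g_j\,\phi_j(y_j)\,dy_j,\qquad H_j[g]=b_j\,h_j[g]^\top.$$

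The last two are functions of $r_j$. Let $(x_t,a_t)_{t\ge0}$ start from the sampling law of $x$ and follow $p$. Write $r_{j,t}$ for $r_j$ evaluated at $(x_t,a_t,x_{t+1})$. For a bounded function $\omega(x,a)$, put

$$\alpha[\omega](z)=\sum_j b_j^\top\Sigma_j^{-1}T_j\,e_j,\qquad T_j=\sum_{t\ge0}\beta^{t+1}\,\mathbb E\Big[\frac{\omega(x_0,a_0)}{p(a_0|x_0)}H_j[V](r_{j,t})\Big].\tag{7}$$

This is the first-stage correction, in the sense of Newey (1994), for $\mathbb E\sum_a\omega(x,a)v(x,a)$. For vector-valued $\omega$ it is applied by component. Define $\alpha^*$ in the same way from $p^*$ and $V^*$.

A dot denotes $\partial_\delta$, and $\nabla\ell$ is the gradient in $v$. At $\delta_0$, let

$$\zeta=\dot v(x,\cdot)^\top\nabla\ell(a,v(x,\cdot)),\quad \Omega(x)=\mathbb E[\nabla\ell\,\nabla\ell^\top|x],\quad \mathcal I=\mathbb E\,\zeta\zeta^\top,\quad \Gamma=\mathbb E\,w\dot V^*.$$

The influence functions of $\widehat\delta$ and $\widehat\theta$ will be

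$$\psi_\delta=\mathcal I^{-1}\big(\zeta-\alpha[\Omega\dot v]\big),\qquad \psi=wV^*-\theta_0+\alpha^*[wp^*]+\Gamma^\top\psi_\delta.\tag{8}$$

When (4) is only an approximation, (7), (8) and their moments are computed in the model with factors $f_j^\circ$ and the same law of $x$. Neither the estimator nor its confidence interval requires an estimate of (7).

## 2 Asymptotic Theory

The model may change with $N$, except that $\beta$, $J$, $G$ and the compact convex parameter set $\mathcal D$ are fixed. Positive constants $c,C$ do not depend on $N$, $d$ or the size $M$ defined below. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_q$ for the $L^q$ norm over the data. For a random function $g$ of $x$ or of $(x,a)$, let

$$\|g\|_{(q)}=\sup_{x,a}\|g(x,a)\|_q.$$

The supremum is outside the expectation.

**ASSUMPTION 1** (Preferences).

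A. $G$ is four times continuously differentiable and has positive first partial derivatives.

B. The functions $w,u,u^*$ and the first three $\delta$-derivatives of $u,u^*$ are bounded by $C$.

C. The point $\delta_0$ is at distance at least $c$ from the boundary of $\mathcal D$. The function $L(\delta)=\mathbb E\,\ell(a,v(x,\cdot;\delta))$ satisfies $L(\delta_0)-L(\delta)\ge c|\delta-\delta_0|^2$ on $\mathcal D$.

Part A holds for logit and probit shocks. If $\delta_0$ is known, omit part C and set $\widehat\delta=\delta_0$ and $\psi_\delta=0$.

**ASSUMPTION 2** (Factors). The following hold for all $j\in\mathcal U$.

A. $c\le f_j\le C$ and $\|f_j-f_j^\circ\|_\infty\le\rho$. Both $\dim b_j\cdot\dim\phi_j$ and $\sup|b_j|^2\cdot\sup|\phi_j|^2$ are at most $M$, where $M\ge1$.

B. $\Sigma_j\succeq cI$. Also $\sum_{t\ge0}\beta^t\,\mathbb E\,b_j(r_{j,t})b_j(r_{j,t})^\top\preceq CI$, whether the agent follows $p$ or $p^*$.

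C. $M^2\log N\,\log(dN)=o(N)$ and $Nd\rho^2=o(1)$.

Part B requires overlap for one dictionary at a time. It does not require a bounded density ratio for the whole state.

The first theorem applies to any first-stage method that satisfies (9). Let $Qh(x,a)=\mathbb E[h(x',a')|x,a]$, with $a'$ drawn from $p(\cdot|x';\delta)$.

**Theorem 1** (Linearization without consistency in total variation). *Let Assumption 1(A)–(B) hold and put $q=\max\{4,\,2\log J/\log(1/\beta)\}$. Let $\widehat P_1,\dots,\widehat P_K$ be independent random Markov kernels. Suppose that for all $k$, $(x,a)$ and bounded $g$,*

$$\|(\widehat P_k-P)g(x,a)\|_q\le C\big\{\varepsilon\,(Pg^2(x,a))^{1/2}+\varepsilon^2\|g\|_\infty\big\},\tag{9}$$

*where $K\beta^K\le\varepsilon^2\le1$. Then, at every $\delta$,*

$$\|\widehat v_k-v\|_{(2)}+\|\partial_\delta(\widehat v_k-v)\|_{(2)}\le C\varepsilon,\tag{10}$$

$$\Big\|\frac1K\sum_k(\widehat v_k-v)-\sum_{t\ge0}\beta^{t+1}Q^t\,\frac1K\sum_k(\widehat P_k-P)V\Big\|_{(2)}\le C\varepsilon^2.\tag{11}$$

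*The same bounds hold for the starred objects.*

**Theorem 2** (Root-$N$ inference). *Under Assumptions 1 and 2,*

$$\widehat\delta-\delta_0=\frac1N\sum_i\psi_\delta(z_i)+o_P(N^{-1/2}),\qquad \widehat\theta-\theta_0=\frac1N\sum_i\psi(z_i)+o_P(N^{-1/2}).$$

*Both influence functions have mean zero and second moment at most $C$. If $\sigma^2=\mathbb E\psi^2\ge c$, the following also hold.*

1. *$\sqrt N(\widehat\theta-\theta_0)/\sigma$ converges in law to $\mathcal N(0,1)$.*
2. *Compute (6) on each of $B\ge2$ disjoint equal batches, with $B$ fixed. The usual $t_{B-1}$ interval based on these $B$ estimates has asymptotically exact coverage for $\theta_0$.*

*Statements 1 and 2 also hold for each coordinate of an estimated $\delta_0$. They hold for the difference of two targets of the form (1) if its influence function has variance at least $c$.*

The interval is that of Ibragimov and Müller (2010).

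The leading case is a **sparse network**, defined by the following conditions, with $D$ fixed and uniform reference measures.

- Each coordinate takes values in $[0,1]$ or in a set of at most $C$ points.
- Every factor has a density in $[c,C]$. It depends on $r_j$ only through $a$ and a set $S_j$ of at most $D$ state coordinates, called its parents.
- Any $2D$ or fewer coordinates of the sampled $x$ have a joint density bounded above and away from zero. Under stationarity this follows from the previous condition.

The network has **margin** $\tau$ if, for every $j$ and $l\in S_j$, the $L^2$ distance from $f_j$ to the functions that do not depend on coordinate $l$ is at least $\tau$.

**Corollary 3** (Sparse networks). *Consider a sparse network with known parents that satisfies Assumption 1. The conclusions of Theorem 2 hold, with the dictionaries given in the proof, in either of two cases:*

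1. *All coordinates are discrete and $\log d=o(N/\log N)$. Here $M\le C$.*
2. *$d\le N^\kappa$ for some fixed $\kappa$, and the factors lie in a fixed Hölder ball of order $s>(1+\kappa)(D+1)$ in their continuous arguments.*

*The parents may be unknown if the network has a known margin $\tau\gg M\sqrt{\log(dN)/N}$. They are then selected by penalized least squares.*

The last theorem shows that the rate conditions behind (3) cannot yield this corollary. It also shows that, in the discrete case, the margin condition is needed up to its logarithmic factor. We write $\mathbb E_x$ and $\mathbb E_{x,a}$ for integration over a fresh observation with the data held fixed.

**Theorem 4** (What cannot be learned). *Let $N$ be large. Each family below consists of sparse networks with binary coordinates and $D=1$ that satisfy Assumption 1.*

1. *If $d>N$, there is a family of stationary models with known parents such that any estimators of the transition density $f$ and of $\lambda$ satisfy*
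$$\max\Pr\Big(\mathbb E_{x,a}\!\int|\widehat f-f|\,dx'\ge c\Big)\ge\frac18,\qquad \max\Pr\big(\mathbb E_x(\widehat\lambda-\lambda)^2\ge c\big)\ge\frac18.$$
2. *If $d\ge2N$, there is a family of nonstationary models with unknown parents and margin $1/(2\sqrt N)$ such that any estimator $\widetilde\theta$ satisfies $\max\Pr(|\widetilde\theta-\theta_0|\ge c)\ge1/4$.*

*The maxima are over the family.*

**Remark 1** (Comparison with the doubly robust moment). Take a discrete stationary sparse network with known $\delta_0$ and $u^*=u$. Then $\sigma^2$ is at most the variance of (3) evaluated at the true $V$ and $\lambda$.

Indeed, for $\omega=wp$ we have $T_j=\beta\,\mathbb E\,\lambda(x)H_j[V]$. The scores $b_j^\top\xi\phi_j/f_j$ of factor $j$, indexed by matrices $\xi$, form a linear space that contains the $j$th term of (7). These spaces are mutually orthogonal. The $j$th term of (7) and the second term of (3) both have covariance $\langle T_j,\xi\rangle$ with such a score. Hence $\alpha[wp]$ is an orthogonal projection of the second term of (3). Both are uncorrelated with $wV$.

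**Remark 2** (Scope). The results are statistical: they assume that (5) is evaluated exactly. Each $\widehat P_k$ can be sampled one coordinate at a time, which is the input needed by simulation methods such as Kearns, Mansour and Ng (2002). We do not analyze computation. The bounds on $f_j$ exclude Gaussian autoregressions with unbounded support. Finally, (3) uses no factor structure, so it applies to some models that Theorem 2 does not cover.

## 3 Appendix

**Lemma 5** (Errors do not accumulate across coordinates). *Let Assumption 2 hold with $\rho=0$. Fix $q\ge2$ and put $\varepsilon^2=M/n$. For large $N$, the kernel $\widehat P$ computed from a fold $I$ satisfies (9). Moreover, for all $(x,a)$ and bounded $g$,*

$$\Big\|(\widehat P-P)g(x,a)-\frac1n\sum_{i\in I}\sum_jb_{ij}^\top\Sigma_j^{-1}\{PH_j[g](x,a)\}e_{ij}\Big\|_2\le C\varepsilon^2\|g\|_\infty.\tag{12}$$

*Here $b_{ij}$ and $e_{ij}$ denote $b_j$ and $e_j$ evaluated at $z_i$.*

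*Proof.* Step 1. One factor. Let $\mathcal F_j$ be generated by $\{x_i,a_i,y_{i1},\dots,y_{ij}:i\in I\}$. Put $\widehat\Sigma_j=n^{-1}\sum_ib_{ij}b_{ij}^\top$. The event $\mathcal G_j=\{\widehat\Sigma_j\succeq\tfrac12\lambda_{\min}(\Sigma_j)I\}$ belongs to $\mathcal F_{j-1}$. By Theorem 7(c), it fails with probability at most $Me^{-cn/M}$. Define

$$\xi_j=1_{\mathcal G_j}\widehat\Sigma_j^{-1}\frac1n\sum_ib_{ij}e_{ij}^\top,\qquad \widetilde f_j=f_j+b_j^\top\xi_j\phi_j.$$

On $\mathcal G_j$, the function $\widetilde f_j$ is the least squares fit.

Given $\mathcal F_{j-1}$, the $e_{ij}$ are independent and centered. Their covariance is at most $CI$, because $f_j\le C$. Let $T$ be an $\mathcal F_{j-1}$-measurable matrix with $|T|=1$. On $\mathcal G_j$, the terms of

$$\langle T,\xi_j\rangle=\frac1n\sum_ib_{ij}^\top\widehat\Sigma_j^{-1}Te_{ij}$$

are bounded by $C\sqrt M/n$. Their conditional variances sum to at most $C\operatorname{tr}(T^\top\widehat\Sigma_j^{-1}T)/n\le C/n$. Theorem 7(b) gives

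$$\Pr(|\langle T,\xi_j\rangle|>t\mid\mathcal F_{j-1})\le2\exp\{-cnt^2/(1+\sqrt M\,t)\}.\tag{13}$$

Integrating the tail and using $M\le n$, we obtain for every $\mathcal F_{j-1}$-measurable $T$,

$$\mathbb E[\xi_j|\mathcal F_{j-1}]=0,\qquad \mathbb E\big[|\langle T,\xi_j\rangle|^q\,\big|\,\mathcal F_{j-1}\big]^{1/q}\le C_q|T|/\sqrt n.\tag{14}$$

Step 2. The product of the factors. Let $\widetilde P$ be the signed kernel formed from the $\widetilde f_j$ and the known factors. Fix $(x,a)$ and omit it from the notation. Every factor has total mass one. Hence $\widetilde Pg$ is $\mathcal F_j$-measurable whenever $g$ depends only on $y_1,\dots,y_j$.

For $j\in\mathcal U$ we have $\int g_j\widetilde f_j\,dy_j=g_{j-1}+\langle H_j[g],\xi_j\rangle$. For a known factor the second term is absent. Telescoping from $g_0=Pg$ to $g_d=g$ gives

$$(\widetilde P-P)g=\sum_j\langle\widetilde PH_j[g],\xi_j\rangle.\tag{15}$$

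The summands are martingale differences for $(\mathcal F_j)$.

Since $\int\phi_j\,dy=0$, we may replace $g_j$ by $g_j-g_{j-1}$ in $h_j[g]$. Bessel's inequality, the bound $f_j\ge c$ and the orthogonality of these increments give

$$\sum_jP|h_j[g]|^2\le C\sum_jP(g_j-g_{j-1})^2\le C\,Pg^2,\qquad \sum_jP|H_j[g]|^2\le CM\,Pg^2.\tag{16}$$

We claim that, for a constant $A_q$ and all $N$ with $A_q\varepsilon^2\le1$,

$$\|(\widetilde P-P)g\|_q^2\le A_q\varepsilon^2\,Pg^2.\tag{17}$$

We use induction on $m$, for functions $g$ of $y_1,\dots,y_m$. The case $m=0$ is trivial. For general $m$, we have $H_j[g]=0$ when $j>m$. When $j\le m$, each entry $H_{jl}$ of $H_j[g]$ depends only on $y_1,\dots,y_{m-1}$. The induction hypothesis and the triangle inequality give $\|\widetilde PH_{jl}\|_q^2\le4PH_{jl}^2$. Therefore

$$\begin{aligned}\|(\widetilde P-P)g\|_q^2&\le^{i}C_q\sum_j\|\langle\widetilde PH_j[g],\xi_j\rangle\|_q^2\le^{ii}\frac{C_q'}n\sum_{j,l}\|\widetilde PH_{jl}\|_q^2\\&\le\frac{4C_q'}n\sum_jP|H_j[g]|^2\le^{iii}A_q\varepsilon^2\,Pg^2.\end{aligned}$$

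Here $i$ is Theorem 7(a), $ii$ is (14) followed by the triangle inequality in $L^{q/2}$, and $iii$ is (16). This display defines $A_q$, which does not depend on $m$. The induction is complete.

Step 3. Linearization. Put $t_j=PH_j[g]$. By (15), (14), (17) with $q=2$, and (16),

$$\Big\|(\widetilde P-P)g-\sum_j\langle t_j,\xi_j\rangle\Big\|_2^2\le\frac Cn\sum_j\mathbb E\,|(\widetilde P-P)H_j[g]|^2\le C\varepsilon^4Pg^2.$$

The difference between $\sum_j\langle t_j,\xi_j\rangle$ and the sum in (12) is

$$\sum_j\frac1n\sum_ib_{ij}^\top Z_jt_je_{ij},\qquad Z_j=1_{\mathcal G_j}\widehat\Sigma_j^{-1}-\Sigma_j^{-1}.$$

This is again a martingale sum. Its $j$th term has variance at most $Cn^{-1}\mathbb E\operatorname{tr}(t_j^\top Z_j\widehat\Sigma_jZ_jt_j)$.

On $\mathcal G_j$, the trace is at most $C|(\widehat\Sigma_j-\Sigma_j)\Sigma_j^{-1}t_j|^2$. The expectation of this bound is at most

$$\frac Cn\,\mathbb E\,|b_j|^2|b_j^\top\Sigma_j^{-1}t_j|^2\le C\varepsilon^2|t_j|^2.$$

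Off $\mathcal G_j$, the trace is at most $CM|t_j|^2$, and $\Pr(\mathcal G_j^c)\le1/n$ for large $N$. By (16), the total variance is at most $C\varepsilon^2n^{-1}\sum_j|t_j|^2\le C\varepsilon^4Pg^2$. This proves (12) for $\widetilde P$.

Step 4. Return to $\widehat P$. If all entries of $\xi_j$ are at most $c/M$ in absolute value, then $|b_j^\top\xi_j\phi_j|\le c$, and so $\widetilde f_j\ge0$. By (13) and a union bound,

$$\Pr(\widehat P\ne\widetilde P)\le CdMe^{-cn/M^2}.$$

By Assumption 2(C), this is eventually smaller than any power of $1/N$. Hölder's inequality and (17) with exponent $2q$ give $\|(\widehat P-\widetilde P)g\|_q\le3\|g\|_\infty/N$. Since $1/N\le\varepsilon^2$, both claims follow. ∎

**Proof of Theorem 1.**

Step 0. Deterministic bounds. The gradient of $G$ is a probability vector, so $|G(v)-G(\tilde v)|\le\max_a|v(a)-\tilde v(a)|$. Thus all iterates in (5) are bounded by $C$.

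A $\delta$-derivative of $\widehat V_{k,t}$ of order $m\le3$ is a convex combination of the same derivatives of $\widehat v_{k,t}$, plus a polynomial in lower-order derivatives with bounded coefficients. Since $\beta<1$, induction on $m$ bounds all these derivatives by $C$.

The same argument applies to value iteration with $P$. By the Arzelà–Ascoli theorem at each $(x,a)$, its limit $v$ has two bounded $\delta$-derivatives and a $C$-Lipschitz Hessian. It satisfies $\dot v=\dot u+\beta Q\dot v$.

Step 1. Rate. Fix $k$ and put $W_t=\widehat V_{k,t}-V$ and $Y_t=\widehat v_{k,t}-v$. Then

$$Y_t=\beta(\widehat P_{k+t}-P)\widehat V_{k,t+1}+\beta PW_{t+1}.\tag{18}$$

The function $\widehat V_{k,t+1}$ is independent of $\widehat P_{k+t}$, so (9) applies conditionally on it. Nonrandom Markov kernels do not increase $\|\cdot\|_{(q)}$. Also $|W_t(x)|^q\le\sum_a|Y_t(x,a)|^q$. Hence

$$\|W_t\|_{(q)}\le J^{1/q}\|Y_t\|_{(q)}\le C\varepsilon+J^{1/q}\beta\,\|W_{t+1}\|_{(q)}.$$

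The choice of $q$ ensures $J^{1/q}\beta\le\sqrt\beta$. Iterating,

$$\|W_t\|_{(q)}+\|Y_t\|_{(q)}\le C\big(\varepsilon+\beta^{(K-t)/2}\big).\tag{19}$$

No union bound over states has been used. Since $\beta^K\le\varepsilon^2$, this bounds the first term of (10).

Step 2. Derivative. For $t<K$, we have $|\dot W_t-\sum_ap(a|\cdot)\dot Y_t(\cdot,a)|\le C\max_a|Y_t(\cdot,a)|$. Differentiating (18) gives, for $t\le K-2$,

$$\|\dot Y_t\|_{(2)}\le C\varepsilon+C\|Y_{t+1}\|_{(2)}+\beta\|\dot Y_{t+1}\|_{(2)}.$$

Iterating and using (19), we get $\|\dot Y_1\|_{(2)}\le C(\varepsilon+\beta^{K/2})\le C\varepsilon$.

Step 3. Expansion. Set $Y_K=0$ and rewrite (18) as

$$Y_t=\beta(\widehat P_{k+t}-P)V+\beta QY_{t+1}+R_t,$$

$$R_t=\beta(\widehat P_{k+t}-P)W_{t+1}+\beta P\Big(W_{t+1}-\sum_ap(a|\cdot)Y_{t+1}(\cdot,a)\Big).$$

By (9), the first part of $R_t$ has $\|\cdot\|_{(2)}$ norm at most $C(\varepsilon\|W_{t+1}\|_{(2)}+\varepsilon^2)$. For $t\le K-2$, Taylor's theorem bounds the second part by $C\|Y_{t+1}\|_{(4)}^2$. For $t=K-1$, it is bounded by $C$. In all cases (19) gives $\|R_t\|_{(2)}\le C(\varepsilon^2+\beta^{K-t})$. Therefore

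$$\Big\|Y_1-\sum_{t=1}^{K-1}\beta^tQ^{t-1}(\widehat P_{k+t}-P)V\Big\|_{(2)}\le C(\varepsilon^2+K\beta^K)\le C\varepsilon^2.$$

Average over $k$. For each $t$, the index $k+t$ runs through all folds. Extending the sum to $t=\infty$ adds at most $C\beta^K$, which proves (11). ∎

**Lemma 6** (The correction term). *Let Assumptions 1(A)–(B) and 2 hold with $\rho=0$. Put $\varepsilon^2=M/n$ and let $|\omega|\le C$. At $\delta_0$, for large $N$,*

$$\Big\|\frac1K\sum_k\mathbb E_x\sum_a\omega(x,a)(\widehat v_k-v)(x,a)-\frac1N\sum_i\alpha[\omega](z_i)\Big\|_2\le C\varepsilon^2.$$

*Moreover, $\mathbb E[\alpha[\omega]\,|\,x,a]=0$, $\mathbb E\,\alpha[\omega]^2\le C$ and $\mathbb E\,\alpha[\omega]^4\le CM$. The same holds for the starred objects.*

*Proof.* Step 1. Expansion. Theorem 1 applies by Lemma 5, because $K\beta^K\le1/n\le\varepsilon^2$. The functional

$$\mu(h)=\sum_{t\ge0}\beta^{t+1}\,\mathbb E_x\sum_a\omega(x,a)Q^th(x,a)$$

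is a signed measure with total variation at most $C$, and $T_j=\mu(PH_j[V])$. Integrate (11) against $\omega$, and then integrate (12), with $g=V$, against $\mu$. Minkowski's inequality gives the expansion.

Step 2. Moments. Let $T_{jl}$ be column $l$ of $T_j$, and let $h_{jl}$ be entry $l$ of $h_j[V]$. The CCPs are bounded away from zero, because $v$ is bounded. For a unit vector $o$, the Cauchy–Schwarz inequality gives

$$(o^\top T_{jl})^2\le C\Big(\sum_t\beta^t\,\mathbb E\,(o^\top b_j(r_{j,t}))^2\Big)\Big(\sum_t\beta^t\,\mathbb E\,h_{jl}(r_{j,t})^2\Big).$$

The first bracket is bounded by Assumption 2(B). Maximize over $o$, sum over $j$ and $l$, and apply the first part of (16). The result is $\sum_j|T_j|^2\le C$.

The terms $\alpha_j$ of (7) satisfy $\mathbb E[\alpha_j|r_j]=0$, so they are martingale differences within one observation. They also satisfy $\mathbb E\alpha_j^2\le C|T_j|^2$ and $|\alpha_j|\le C\sqrt M|T_j|$. Hence $\|\alpha_j\|_4^2\le C\sqrt M|T_j|^2$. Orthogonality gives the second moment bound, and Theorem 7(a) gives the fourth. ∎

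**Proof of Theorem 2.**

Step 0. Reduction to $\rho=0$. For large $N$, each $f_j^\circ$ is a density bounded above and away from zero. Consider the model with these factors, the same payoffs and the same law of $x$.

By the chain rule, the Kullback–Leibler divergence between the two transition laws is at most $Cd\rho^2$ at every $(x,a)$. Their total variation distance is therefore at most $C\sqrt d\rho$. The contraction property of (2), and of $\dot v=\dot u+\beta Q\dot v$, shows that $v,\dot v,p$ and their starred versions change by at most $C\sqrt d\rho=o(N^{-1/2})$, uniformly.

It follows that $\theta_0$ changes by $o(N^{-1/2})$. The divergence between the two laws of the whole sample is at most $CNd\rho^2\to0$. The matrices in Assumption 2(B) change by at most $CM\sqrt d\rho=o(1)$ in operator norm. Finally, $L$ and $\mathcal I$ change by $o(1)$.

We use Assumption 1(C) only through the position of $\delta_0$ and the bounds

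$$L(\delta_0)-L(\delta)\ge c|\delta-\delta_0|^2-o(1),\qquad \mathcal I=-\partial_\delta^2L(\delta_0)\succeq cI.$$

These hold in both models. We may thus assume $\rho=0$. By Assumption 2(C), $\varepsilon^2=MK/N=o(N^{-1/2})$.

Step 1. Uniform convergence. Put $\Theta(\delta)=\mathbb E\,wV^*(x;\delta)$. By (10), at every $\delta$,

$$\mathbb E|\widehat L-L|+\mathbb E|\widehat\Theta-\Theta|\le C\varepsilon.$$

These functions are $C$-Lipschitz on a compact set, so convergence in probability is uniform. Hence $\widehat\delta-\delta_0\to_P0$. Their Hessians are also $C$-Lipschitz. Approximating derivatives by finite differences shows that the gradients and Hessians converge uniformly on a ball around $\delta_0$.

Step 2. The score. At $\delta_0$, let $\widehat\zeta_k$ be $\zeta$ with $v$ replaced by $\widehat v_k$. By (10), $\|\widehat\zeta_k-\zeta\|_{(2)}\le C\varepsilon$. Condition on the folds other than $k$. The average of $\widehat\zeta_k-\zeta$ over $I_k$ differs from its conditional mean by at most $C\varepsilon/\sqrt n\le C\varepsilon^2$ in $L^2$.

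The map $\tilde v\mapsto\sum_ap(a|x)\nabla\ell(a,\tilde v)$ vanishes at $v(x,\cdot)$, where its derivative is $-\Omega(x)$. The conditional mean is therefore $-\mathbb E_x\,\dot v^\top\Omega(\widehat v_k-v)$, up to an error of at most

$$C\,\mathbb E_x\big\{|\widehat v_k-v|^2+|\widehat v_k-v|\,|\partial_\delta(\widehat v_k-v)|\big\}.$$

This error has expectation at most $C\varepsilon^2$. Averaging over $k$ and applying Lemma 6,

$$\partial_\delta\widehat L(\delta_0)=\frac1N\sum_i(\zeta-\alpha[\Omega\dot v])(z_i)+O_P(\varepsilon^2).$$

The right side is $O_P(N^{-1/2})$. With probability tending to one, the first-order condition holds. By Step 1 it reads

$$0=\partial_\delta\widehat L(\delta_0)-(\mathcal I+o_P(1))(\widehat\delta-\delta_0).$$

This gives the expansion of $\widehat\delta$.

Step 3. Welfare. We have

$$\widehat V_k^*-V^*=\sum_ap^*(a|\cdot)(\widehat v_k^*-v^*)(\cdot,a)+O(|\widehat v_k^*-v^*|^2).$$

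The conditioning argument of Step 2 and Lemma 6 give

$$\widehat\Theta(\delta_0)=\frac1N\sum_i(wV^*+\alpha^*[wp^*])(z_i)+O_P(\varepsilon^2).$$

By Step 1, $\widehat\theta-\widehat\Theta(\delta_0)=(\Gamma+o_P(1))^\top(\widehat\delta-\delta_0)$. This gives the expansion of $\widehat\theta$.

Step 4. Normality. Lemma 6 gives $\mathbb E\psi=0$, $\mathbb E\psi^2\le C$ and $\mathbb E\psi^4\le CM=o(N)$. Lyapunov's theorem proves statement 1.

Each batch satisfies the same assumptions and has the same $\psi$. The standardized batch estimates thus converge jointly to independent standard normals. The continuous mapping theorem proves statement 2.

The same moment bounds hold for $\psi_\delta$ and for differences of targets. Since $\zeta$ is uncorrelated with $\alpha[\Omega\dot v]$, we have $\operatorname{Var}(\psi_\delta)\succeq\mathcal I^{-1}\succeq cI$. The remaining claims follow. ∎

**Proof of Corollary 3.**

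Step 1. Dictionaries. On a discrete coordinate, and on the action, take an orthonormal basis of all functions. On $[0,1]$, take an orthonormal basis of the piecewise polynomials of degree at most $\lfloor s\rfloor$ on $m$ equal cells. Let each basis contain the constant function.

Let $\phi_j$ be the basis for $y_j$ without its constant. Let $b_S$ be the tensor product basis for the action and the coordinates in $S$, and set $b_j=b_{S_j}$. Take $f_j^\circ$ to be the $L^2$ projection of $f_j$ on the full tensor product space. It has the form (4), since $\int f_j\,dy=1$.

In case 1, $\rho=0$ and $M\le C$. In case 2 we may take $M=Cm^{D+1}$. The projection acts cell by cell and is bounded in the supremum norm, so Taylor's theorem gives $\rho\le Cm^{-s}$. Choose $m=\lceil N^\gamma\rceil$ with

$$\frac{1+\kappa}{2s}<\gamma<\frac1{2(D+1)}.$$

Parts A and C of Assumption 2 now hold in both cases.

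Step 2. Overlap. Given $(x,a)$ and any subset of the earlier coordinates of $x'$, the density of $y_j$ is a mixture of densities $f_j$. It therefore lies in $[c,C]$. So any $2D$ or fewer coordinates of $x'$ have a conditional density bounded above and away from zero.

The CCPs are also bounded away from zero. Hence the action and any $2D$ or fewer coordinates of $(x_t,x_{t+1})$ have a joint density bounded above and away from zero. This holds at all dates, under both $p$ and $p^*$. Orthonormality then gives Assumption 2(B).

Step 3. Unknown parents. Work in the model with factors $f_j^\circ$, as in Step 0 of the preceding proof. Its margin is at least $\tau-\rho\ge\tau/2$.

For a set $S$ of state coordinates of $r_j$, let $\mathrm{RSS}_j(S)$ be the mean squared residual from regressing $\phi_j(y_j)$ on $b_S$ in the full sample. Select $\widehat S_j$ by minimizing $\mathrm{RSS}_j(S)+\varpi|S|$ over $|S|\le D$, where

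$$\nu^2:=CM^2\log(dN)/N\ll\varpi\ll\tau^2.$$

There are at most $(Cd)^{2D+1}$ pairs $(j,U)$ with $|U|\le2D$. For each pair, $|b_U|^2\le CM^2$. The matrix $b_Ue_j^\top$ has at most $CM^2$ entries, which are centered, are bounded by $CM$, and have variance at most $C$.

Theorem 7(b)–(c) and a union bound give two properties for all pairs, with probability tending to one. First, the sample Gram matrix of $b_U$ is at least $cI$. Second, the sample projection of $e_j$ on $b_U$ has mean square at most $\nu^2$.

On this event take $S\ne S_j$ and $U=S\cup S_j$. Then $\mathrm{RSS}_j(S_j)-\mathrm{RSS}_j(U)\le\nu^2$. If $S\supset S_j$, the penalty makes $S$ worse than $S_j$. Otherwise $S$ omits a parent. The margin and the Gram bound then place $\eta_j^\top b_j$ at sample distance at least $c\tau$ from the span of $b_S$. Thus

$$\mathrm{RSS}_j(S)-\mathrm{RSS}_j(U)\ge(c\tau-\nu)^2>\nu^2+D\varpi,$$

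and $S$ is again worse. So $\widehat S_j=S_j$ for all $j$, and the estimators coincide with those for known parents. ∎

**Proof of Theorem 4.** Take $J=2$, logit shocks, $\delta_0=0$ and $u=u^*=u_0(x)+\delta1\{a=1\}$, with $u_0$ bounded. Actions do not affect transitions, so Assumption 1 holds and both actions have probability $1/2$. The coordinates $x^1,\dots,x^d$ take the values $\pm1$. The coordinates of $x'$ are independent given $x$.

Step 1. The family for statement 1. Put $m=d-1\ge N$, $\gamma=1/(4\sqrt m)$ and $\bar\gamma=\operatorname{artanh}\gamma$. Let $y_1$ be uniform. For $j\ge2$, let $y_j$ have mean $\gamma\varsigma_jx^1$, with unknown signs $\varsigma_j$. Take $w(x)=x^1$.

Relative to the uniform measure, the stationary density is

$$\frac12\prod_{j\ge2}(1+\gamma\varsigma_jx^j)+\frac12\prod_{j\ge2}(1-\gamma\varsigma_jx^j)\ge(1-\gamma^2)^{m/2}\ge\frac12.$$

It therefore suffices to bound both losses under the uniform measure. Lags of $x^1$ beyond the first are independent of $x$. Bayes' rule gives

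$$\lambda(x)=x^1+\beta\tanh\Big(\bar\gamma\sum_{j\ge2}\varsigma_jx^j\Big).$$

Suppose that the first lag of $x^1$ is also observed. Each observation then contains two draws whose law depends on $\varsigma_j$. Flipping that sign changes the sample law by a divergence of $4N\gamma\bar\gamma\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Under uniformly random signs, the fraction $F$ of signs that any estimator gets wrong thus satisfies $\mathbb EF\ge1/4$. Hence $\Pr(F\ge1/8)\ge1/8$.

Step 2. Each loss is at least $cF$ for some estimator of the signs. Let $Z$ be a sum of $m$ independent uniform signs. For $j\ge2$, the Fourier coefficient of $\lambda$ on $x^j$ is $\varsigma_j\beta\,\mathbb E[Z\tanh(\bar\gamma Z)]/m$. By the Paley–Zygmund inequality, $\Pr(|Z|\ge\sqrt m/2)\ge3/16$. The coefficient therefore has magnitude at least $c/\sqrt m$.

Estimate $\varsigma_j$ by the sign of the corresponding coefficient of $\widehat\lambda$. Bessel's inequality gives $\int(\widehat\lambda-\lambda)^2\ge cF$.

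Given $\widehat f$, estimate the signs by the $L^1$-nearest density in the family. Two members that differ in $mF$ signs have Hellinger affinity $(1-\gamma^2)^{mF/2}$. Their $L^1$ distance is thus at least $2\{1-(1-\gamma^2)^{mF/2}\}\ge cF$. The triangle inequality completes the proof of statement 1.

Step 3. The family for statement 2. Let the sampled $x$ be uniform, and take

$$w=1,\qquad u_0(x)=\sin\Big(N^{-1/2}\sum_{j\le N}x^{N+j}\Big).$$

Let $y_1,\dots,y_N$ have mean $1/2$. In the null model all other coordinates of $x'$ are uniform. The alternatives are indexed by permutations $\pi$ of $\{1,\dots,N\}$. They differ from the null in that $y_{N+j}$ has mean $\gamma x^{\pi(j)}$, where now $\gamma=1/(2\sqrt N)$. All these models have margin $\gamma$.

Under the null, $\mathbb Eu_0(x_t)=0$ for all $t$. Under an alternative this still holds for $t=0,1$. For $t\ge2$, the coordinates $x_t^{N+j}$ are independent with mean $\gamma/2$, so

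$$\mathbb Eu_0(x_t)=\operatorname{Im}\Big(\cos N^{-1/2}+\frac{\mathrm i\gamma}2\sin N^{-1/2}\Big)^N\longrightarrow e^{-1/2}\sin\frac14.$$

Thus $\theta_0$ takes a common value under the alternatives, at distance at least $2c$ from its null value for some $c>0$.

Step 4. The alternatives cannot be reliably detected. We use a cycle calculation familiar from database alignment (Elimelech and Huleihel, 2023). Let $\Lambda_\pi$ be the sample likelihood ratio against the null. Under the null,

$$\mathbb E\,\Lambda_\pi\Lambda_{\pi'}=\Big(\mathbb E\prod_{j\le N}(1+\gamma^2x^{\pi(j)}x^{\pi'(j)})\Big)^N=\prod_{l\ge1}(1+\gamma^{2l})^{Nc_l},$$

where $c_l$ counts the cycles of length $l$ in $\pi'\pi^{-1}$. We have $(1+\gamma^{2l})^N-1\le2\cdot4^{-l}$.

By Theorem 7(d), the uniform mixture of the alternatives has $\chi^2$ divergence at most $e^{2/3}-1<1$ from the null. Its total variation distance from the null is therefore at most $1/2$. The two error probabilities of any test sum to at least $1/2$. Applying this to the test that picks the value of $\theta_0$ nearer to $\widetilde\theta$ proves statement 2. ∎

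## 4 Auxiliary statements

**Theorem 7** (Known inequalities).

*(a) Martingale differences $X_j$ satisfy $\|\sum_jX_j\|_q^2\le C_q\sum_j\|X_j\|_q^2$ for $q\ge2$, where $C_q$ depends only on $q$.*

*(b) Let $X_i$ be independent and centered, with $|X_i|\le R$ and total variance at most $\sigma^2$. Then $\Pr(|\sum_iX_i|>t)\le2\exp\{-t^2/(2\sigma^2+2Rt/3)\}$.*

*(c) Let $b_1,\dots,b_n$ be i.i.d. vectors with $|b_i|^2\le R$, and let $\underline\lambda=\lambda_{\min}(\mathbb E\,b_ib_i^\top)>0$. Then*

$$\Pr\Big\{\lambda_{\min}\Big(\frac1n\sum_ib_ib_i^\top\Big)\le\underline\lambda/2\Big\}\le\dim(b_1)\,e^{-n\underline\lambda/(8R)}.$$

*(d) Let $c_l$ count the cycles of length $l$ in a uniform random permutation. For $a_l\ge0$, $\mathbb E\prod_l(1+a_l)^{c_l}\le\exp(\sum_la_l/l)$.*

*Proof.* Part (a) is the square function inequality of Burkholder (1973), followed by the triangle inequality in $L^{q/2}$. Part (b) is Bernstein's inequality. Part (c) follows from Theorem 1.1 of Tropp (2012). For (d), expand the product and use $\mathbb E\prod_l\binom{c_l}{k_l}\le\prod_l(l^{k_l}k_l!)^{-1}$, from Chapter 1 of Arratia, Barbour and Tavaré (2003). ∎
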